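# One Negation Suffices for Generalized Circuits with Strong Boolean Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized circuits are a standard starting point for PPAD-hardness proofs. Three of their gate types reverse the order of an input: subtraction, comparison, and NOT. Without these, a solution of any constant precision $\varepsilon$ is easy to find. We ask how many such gates hardness requires, and we show that the answer depends on how the Boolean gates are defined. With the strong Boolean gates of Schuldenzucker and Seuken, one NOT gate can replace all order-reversing gates of a circuit, at the cost of a constant factor in size and precision. The resulting search problem is PPAD-complete for every constant $\varepsilon<1/8$ and solvable in polynomial time for $\varepsilon\ge 1/8$. With the standard Boolean gates and $\varepsilon\le 1/4$, in contrast, a circuit of length $L$ with $k$ subtraction and comparison gates can be solved in time $(1/\varepsilon)^{O(k)}\operatorname{poly}(L,1/\varepsilon)$. Our main tool shows that Pure-Circuit is PPAD-complete with a single NOT gate. As a consequence, finding an $\varepsilon$-well-supported equilibrium of a two-action polymatrix game is PPAD-complete for every $\varepsilon<1/3$, even if the game is supermodular except for one directed edge.

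## 1 Introduction

Many hardness results for approximate equilibria pass through generalized circuits (Daskalakis, Goldberg and Papadimitriou, 2009; Chen, Deng and Teng, 2009). These are networks of arithmetic, comparison, and Boolean gates that may contain cycles and in which every gate may err by $\varepsilon$. The problem $\varepsilon$-GCircuit asks for node values that satisfy all gates. Rubinstein (2018) proved it PPAD-complete for a small constant $\varepsilon$. Deligkas, Fearnley, Hollender and Melissourgos (2024) reached every $\varepsilon<1/10$ via their discrete problem Pure-Circuit, and Kanellopoulos and Melissourgos (2026) located the threshold at $1/6$.

Schuldenzucker and Seuken (2019) observed that the standard Boolean constraints do not get weaker as $\varepsilon$ grows. They repaired this with *strong* Boolean gates, which give rise to the problem $\varepsilon$-GCircuit$^{\text{SB}}$. They also proved that both kinds of Boolean gates are redundant, by a simulation that spends comparison gates on each of them.

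In this paper, we ask whether this exchange can be made in the other direction, and how far it can be taken. Subtraction, comparison, and NOT are the *order-reversing* gates: raising an input can force the output down. A circuit without them can be solved by starting from zero and raising values until nothing changes. So hardness needs some order-reversing gates. *How many does it need?* Prior work has reduced the number of gate *types* (e.g., Filos-Ratsikas et al., 2023; Kanellopoulos and Melissourgos, 2026), but all hard instances that we know of contain an unbounded number of order-reversing gates.

We first show that in Pure-Circuit, one NOT gate can do the work of two. Because cycles are allowed, this step can be repeated until a single NOT gate is left (Section 3).

We then obtain three results on generalized circuits (Section 4).

1. With strong Boolean gates, all subtraction gates, all comparison gates, and all but one of the NOT gates are redundant. The simulation has linear size and loses a factor of $17$ in precision.
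2. For circuits of the resulting form, $\varepsilon$-GCircuit$^{\text{SB}}$ is PPAD-complete if $\varepsilon<1/8$ and solvable in polynomial time if $\varepsilon\ge1/8$.
3. With standard Boolean gates, no such simulation exists unless PPAD $=$ FP. For every constant $\varepsilon$, circuits with logarithmically many subtraction and comparison gates can be solved in polynomial time, however many NOT gates they have.

Thus, the two definitions of Boolean gates, which are interchangeable in unrestricted circuits up to a constant factor in $\varepsilon$, are far apart on this sub-class.

Finally, we strengthen hardness results from prior work (Section 5). In supermodular two-action polymatrix games, a pure equilibrium is easy to find. We show that after adding one directed edge of the opposite sign, $\varepsilon$-well-supported equilibria are PPAD-hard to find for all $\varepsilon<1/3$. This is the full range in which they are hard in general two-action polymatrix games. In the same range, it is PPAD-hard to find a *third* such equilibrium of a supermodular game in which the two unanimous profiles are strict equilibria.

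## 2 Preliminaries: Generalized Circuits and Pure Circuits

We use the definitions of Schuldenzucker and Seuken (2019). A *generalized circuit* consists of nodes and gates, and no node is the output of two gates. An assignment gives each node a value in $[0,1]$. We denote a node and its value by the same letter. Let $[t]:=\min(1,\max(0,t))$, and let $s=t\pm\varepsilon$ stand for $|s-t|\le\varepsilon$.

**Table 1** Constraints at a gate with inputs $a,b$ and output $v$. The parameter $\zeta\in[0,1]$ is rational.

| Gate | Constraint |
|---|---|
| Constant | $v=\zeta\pm\varepsilon$ |
| Scaling (Copy if $\zeta=1$) | $v=\zeta a\pm\varepsilon$ |
| Addition | $v=[a+b]\pm\varepsilon$ |
| Subtraction | $v=[a-b]\pm\varepsilon$ |
| Comparison | $a<b-\varepsilon\Rightarrow v\le\varepsilon$; $\quad a>b+\varepsilon\Rightarrow v\ge1-\varepsilon$ |
| OR | both inputs false $\Rightarrow v\le\varepsilon$; $\quad$ some input true $\Rightarrow v\ge1-\varepsilon$ |
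| AND | some input false $\Rightarrow v\le\varepsilon$; $\quad$ both inputs true $\Rightarrow v\ge1-\varepsilon$ |
| NOT | $a$ true $\Rightarrow v\le\varepsilon$; $\quad a$ false $\Rightarrow v\ge1-\varepsilon$ |

The first four rows are the *arithmetic* gates and the last three are the *Boolean* gates. The two solution concepts differ in how Boolean gates read their inputs.

- In an *$\varepsilon$-solution*, an input is false if it is $\le\varepsilon$ and true if it is $\ge1-\varepsilon$. The search problem is $\varepsilon$-GCircuit.
- In a *strong $\varepsilon$-solution*, an input is false if it is $<1/2-\varepsilon$ and true if it is $>1/2+\varepsilon$. The search problem is $\varepsilon$-GCircuit$^{\text{SB}}$.

Both problems are in PPAD for all $\varepsilon>0$. A gate that is satisfied in the strong sense remains so when $\varepsilon$ increases (Schuldenzucker and Seuken, 2019, Section 4).

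Without order-reversing gates, both problems are easy for $\varepsilon<1/2$. Round arithmetic results down to multiples of $1/\lceil1/\varepsilon\rceil$, and let AND and OR read their inputs with threshold $1/2$ and output $0$ or $1$. These rules are nondecreasing. On $n$ nodes, iterating them from the zero assignment therefore reaches a solution after $O(n/\varepsilon)$ changes.

A *pure circuit* has nodes with values in $\{0,1,\bot\}$. The values $0$ and $1$ are called *pure*. The nodes of any one gate are distinct, and no node is the output of two gates. A *solution* must satisfy the following constraints.

- **NOT:** if the input is pure, the output is the opposite bit.
- **AND:** the output is $1$ if both inputs are $1$, and $0$ if some input is $0$.
- **OR:** the output is $0$ if both inputs are $0$, and $1$ if some input is $1$.
- **PURIFY** (one input, two outputs): at least one output is pure, and if the input is pure, both outputs equal it.

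We call a pure circuit *closed* if every node is the output of a gate. Pure-Circuit is the problem of finding a solution of a closed pure circuit. It is PPAD-complete (Deligkas et al., 2024).

## 3 One NOT Gate Can Do the Work of Two

We need two acyclic building blocks, neither of which contains a NOT gate.

An *$m$-splitter* is a binary tree of PURIFY gates with $m$ leaves. If its root is pure, all leaves equal the root. In any case, **at most one leaf is $\bot$**. This follows by induction: one child of the root is pure, and so is everything below that child.

A *majority* of $m$ nodes, for odd $m\ge3$, is the OR, over all sets of $(m+1)/2$ of these nodes, of the AND of the set. If more than half of the nodes have the same pure value $c$, the output is $c$. For $c=1$, one of the sets consists of ones. For $c=0$, each of the sets contains a zero.

The following gadget makes two inputs vote together with a third, heavier input. Whenever the vote is undecided, each of the two inputs must be opposed by most of the remaining votes.

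**Lemma 1** (Balance gadget). *There is an acyclic pure circuit without NOT gates, with inputs $a,b,r$ and outputs $a',b',q$, such that in every solution:*

1. *If $r$ is pure, then $q=r$.*
2. *If $q=\bot$, then the constraints $a'=\mathrm{NOT}(a)$ and $b'=\mathrm{NOT}(b)$ hold.*

*Proof.* Attach a 4-splitter to $a$, a 4-splitter to $b$, and a 9-splitter to $r$. Define:

- $q$ as the majority of all 17 leaves,
- $a'$ as the majority of the 13 leaves of $b$ and $r$,
- $b'$ as the majority of the 13 leaves of $a$ and $r$.

1: If $r$ is pure, then at least 9 of the 17 leaves equal $r$.

2: Let $q=\bot$ and let $a=c$ be pure. At most 8 leaves have value $c$, since otherwise $q=c$. Four of them belong to $a$. Among the other 13 leaves, at most 4 therefore have value $c$. At most 2 have value $\bot$, one from each splitter. Hence at least 7 have value $1-c$, and $a'=1-c$. The argument for $b$ is symmetric. □

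A single NOT gate from $q$ back to $r$ forces the vote to be undecided.

**Theorem 1.** *For any pure circuit $P$, we can construct in polynomial time a pure circuit $P'$ such that i) $P'$ contains the nodes of $P$ and has at most a constant factor more gates, ii) $P'$ has at most one NOT gate, and iii) every solution of $P'$ restricts to a solution of $P$. If $P$ is closed, so is $P'$. In particular, Pure-Circuit is PPAD-complete for circuits with at most one NOT gate.*

*Proof.* Suppose that there are two NOT gates, $a'=\mathrm{NOT}(a)$ and $b'=\mathrm{NOT}(b)$. Delete them and insert a balance gadget in which all nodes other than $a,b,a',b'$ are new. Add the gate $r=\mathrm{NOT}(q)$.

Consider a solution of the new circuit. If $q$ were pure, then $r=1-q$, and Lemma 1 would give $q=r$, a contradiction. So $q=\bot$, and by Lemma 1 both deleted constraints hold. This argument is unaffected if the deleted gates share nodes.

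The step lowers the number of NOT gates by one, adds a constant number of gates, and preserves closedness. We repeat it while two NOT gates remain. □

*Remark 1* (Negations in Boolean circuits). Cycles are essential. An acyclic circuit needs $\lceil\log_2(n+1)\rceil$ NOT gates to negate $n$ bits (Markov, 1958). Two older ideas lie behind our gadget. Berkowitz (1982) observed that if the total number of ones is known, then the negation of a bit is a monotone function of the other bits. Huffman (1971) proposed to complement many Boolean inputs using threshold elements and one inverter inside a feedback loop. Our setting needs more than this. The gadget must be correct in *every* solution, and it must negate one input correctly while the other is $\bot$. The splitters provide these guarantees, which allow us to apply the gadget to its own NOT gate.

## 4 Redundancy of Order-Reversing Gates

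We now return to generalized circuits. We first carry Theorem 1 over to strong solutions and determine the precision up to which hardness holds. We then show that the standard Boolean gates behave differently.

### 4.1 Simulation with Strong Boolean Gates

We write $T(a)$ for the OR of a node $a$ and a constant gate with $\zeta=0$. In a strong $\delta$-solution with $\delta<1/4$, the constant is read as false, so

$$a<\tfrac12-\delta\Rightarrow T(a)\le\delta,\qquad a>\tfrac12+\delta\Rightarrow T(a)\ge1-\delta.$$

At precision $\delta$, we *decode* values in $[0,\delta]$ as $0$, values in $[1-\delta,1]$ as $1$, and all others as $\bot$.

**Lemma 2.** *Any pure circuit $P$ can be turned, gate by gate, into a generalized circuit with only constant, addition, AND, OR, and NOT gates, and with the same number of NOT gates, such that for all $\delta<1/8$, every strong $\delta$-solution decodes to a solution of $P$.*

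*Proof.* We keep the Boolean gates. They are correct because $\delta<1/2-\delta$. We replace a PURIFY gate with input $a$ and outputs $v,w$ by

$$\hat a=T(a),\qquad v=\mathrm{AND}(a,\hat a),\qquad s=a+\hat a,\qquad w=T(s).$$

If $a$ or $\hat a$ is below $1/2-\delta$, then $v\le\delta$. Otherwise, $s\ge1-3\delta>1/2+\delta$, and thus $w\ge1-\delta$. So one output is always pure.

If $a\le\delta$, then $\hat a,v\le\delta$ and $s\le3\delta<1/2-\delta$, so $w\le\delta$. If $a\ge1-\delta$, then $\hat a,v\ge1-\delta$, and $w\ge1-\delta$ as before. □

The next result is a converse to Lemma 1 of Schuldenzucker and Seuken (2019), which removes the Boolean gates with the help of comparison gates.

**Theorem 2.** *For any generalized circuit $C$, we can construct in polynomial time a generalized circuit $C'$ such that i) $C'$ contains the nodes of $C$ and has at most a constant factor more gates, ii) $C'$ has no subtraction gate, no comparison gate, and at most one NOT gate, and iii) for all $0<\varepsilon<1$, every strong $\varepsilon/17$-solution of $C'$ restricts to a strong $\varepsilon$-solution of $C$.*

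*Proof.* Let $\delta=\varepsilon/17<1/8$ and consider strong $\delta$-solutions throughout.

*Step 1: subtraction and comparison.* Let $A(a,b)$ be the node obtained by scaling $a$ and $b$ by $1/2$ and adding the results. Then $A(a,b)=(a+b)/2\pm3\delta$. Let $I(a)$ be the node $u$ in the loop

$$u=\mathrm{NOT}(A(a,u)).$$

This is the kind of feedback used in the arithmetic gadgets of Daskalakis, Goldberg and Papadimitriou (2009). We claim that $u=1-a\pm8\delta$. If $u>1-a+8\delta$, then $A(a,u)>1/2+\delta$, so $u\le\delta$, a contradiction. If $u<1-a-8\delta$, then $A(a,u)<1/2-\delta$, so $u\ge1-\delta$, again a contradiction.

We replace a subtraction gate by $v=I(I(a)+b)$. The inner sum is $[1-a+b]\pm9\delta$, and therefore

$$v=1-[1-a+b]\pm17\delta=[a-b]\pm\varepsilon.$$

We replace a comparison gate by $v=T(A(a,I(b)))$. The input of $T$ is $1/2+(a-b)/2\pm7\delta$. It exceeds $1/2+\delta$ if $a>b+\varepsilon$ and is below $1/2-\delta$ if $a<b-\varepsilon$, as required.

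All other gates are kept, and they remain satisfied when the precision is relaxed from $\delta$ to $\varepsilon$. Call the resulting circuit $C_1$.

*Step 2: NOT gates.* Replace each gate $v=\mathrm{NOT}(a)$ of $C_1$ by $v=\mathrm{NOT}(T(a))$. The NOT gates on their own form a pure circuit $P$. Apply Theorem 1 and then Lemma 2 to $P$, and substitute the result for these NOT gates. This gives $C'$.

Every strong $\delta$-solution of $C'$ decodes to a solution of $P$. So if $a<1/2-\delta$, then $T(a)$ decodes to $0$, and $v\ge1-\delta$. Likewise, $a>1/2+\delta$ implies $v\le\delta$. The restriction to $C_1$ is thus a strong $\delta$-solution, and Step 1 applies. □

Note that $C'$ does not depend on $\varepsilon$, and that the loss in precision does not grow with the number of gates that are replaced.

### 4.2 The Hardness Threshold Is 1/8

For hardness, we can use Lemma 2 directly and avoid the factor of 17. The resulting bound is optimal.

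**Theorem 3.** *Consider $\varepsilon$-GCircuit$^{\text{SB}}$, for a constant $\varepsilon>0$, on circuits without subtraction and comparison gates.*

1. *If $\varepsilon<1/8$, the problem is PPAD-complete, even with at most one NOT gate.*
2. *If $\varepsilon\ge1/8$, the problem can be solved in polynomial time, for any number of NOT gates.*

*Proof.* 1: Combine Theorem 1 and Lemma 2.

2: It is enough to treat $\varepsilon=1/8$. Attach a constant gate to every node that is not an output, and name each node after the type of the gate that outputs it. Multiply all values by 8. Arithmetic gates may now err by 1. Boolean gates read values $<3$ as false and values $>5$ as true, and their outputs may be required to be $\le1$ or $\ge7$.

For $f\in[0,8]$, let $\rho(f)$ be the integer in $[f-1,f+1]$ that is closest to 4. Then $\rho$ is nondecreasing, takes values in $\{1,\dots,7\}$, and satisfies

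$$\rho(f)<3\iff f<2,\qquad \rho(f)>5\iff f>6,\qquad f\le7\Rightarrow\rho(f)\le6.$$

Call an assignment *tame* if all Boolean nodes have values in $\{1,4,7\}$ and each arithmetic node has value $\rho(f)$, where $f$ is the exact result of its gate. A tame assignment satisfies all arithmetic gates. Any values in $\{1,4,7\}$ for the Boolean nodes can be extended to a tame assignment in polynomial time. To do so, start the arithmetic nodes at 1 and update them repeatedly. Each of them increases at most six times.

We now give each node $v$ a *proxy*, which is a Boolean node or a fixed truth value. We require that in every tame assignment, if $v$ is read as true or as false, then its proxy is read in the same way. We use the first case that applies.

- A Boolean node is its own proxy.
- A constant node, or a scaling of a constant node, has the same value in all tame assignments. Its proxy is true if this value exceeds 5, and false otherwise.
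- An addition node has $f\ge2$. Its value is at least 3, so it is never false. Its proxy is true.
- A scaling node has $f\le7$ and hence value at most 6. If $\zeta\le6/7$, or if its input is itself a scaling node, then $f\le6$, so it is never true. Its proxy is then false.
- A scaling of an addition node with $\zeta>6/7$ has $f>18/7>2$. Its proxy is true.
- A scaling of a Boolean node $u$ with $\zeta>6/7$ has $f<2$ only if $u=1$, and $f>6$ only if $u=7$. Its proxy is $u$.

Let the Boolean gates read proxies in place of their inputs, and start all Boolean nodes at 4. While some gate has output 4 although one of its two premises holds, set the output to 1 or 7 as the premise demands. Each node changes at most once. A premise that holds continues to hold, and the two premises of a gate exclude each other. So the process ends with all Boolean gates satisfied with respect to the proxies.

Extend these values to a tame assignment. Any premise that holds for the actual inputs of a Boolean gate also holds for their proxies. Thus, all gates are satisfied. □

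Treating nodes that can only be read in one way as constants is also a feature of the algorithm of Kanellopoulos and Melissourgos (2026) for the standard problem at $\varepsilon=1/6$.

### 4.3 Standard Boolean Gates Do Not Suffice

A strong Boolean gate amplifies small deviations from $1/2$. We now show that a standard Boolean gate never has to amplify anything if distances are measured on a logarithmic scale. It is classical that nondecreasing, subhomogeneous maps do not expand such distances (see Lemmens and Nussbaum, 2012). The additional observation we need is that the standard NOT constraint is satisfied by $a\mapsto\varepsilon(1-\varepsilon)/a$, which preserves them.

**Theorem 4.** *Let $0<\varepsilon\le1/4$ be rational. An $\varepsilon$-solution of a generalized circuit with a total of $k$ subtraction and comparison gates can be computed in time $(1/\varepsilon)^{O(k)}\operatorname{poly}(L,1/\varepsilon)$, where $L$ is the length of the input.*

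*Proof.* We may assume that each of the $n$ nodes is the output of a gate. Call the outputs of subtraction and comparison gates *special* and all other nodes *ordinary*. Let

$$\eta=\varepsilon(1-\varepsilon),\qquad \sigma=\varepsilon^2/8,\qquad \delta=\ln\Big(1+\frac{\sigma}{n+1}\Big)\le\frac{\sigma}{n+1}.$$

*Gate functions.* We only use values in $[\eta,1]$. We give each node $v$ a continuous function $g_v$ of the inputs of its gate:

- For an arithmetic gate with exact result $f$, we take $\max(\eta,f)$.
- For AND, OR, and NOT, we take $\min(a,b)$, $\max(a,b)$, and $\eta/a$.
- For a comparison gate, we take $\eta$ if $a-b\le-\varepsilon/2$ and $1$ if $a-b\ge\varepsilon/2$, and we interpolate linearly in between.

Change coordinates from $x$ to $z=\ln(x/\sqrt\eta)\in[-R,R]$, where $R=\frac12\ln(1/\eta)$. Then $x$ is a 1-Lipschitz function of $z$. The values $\varepsilon$ and $1-\varepsilon$ become $-\theta$ and $\theta$, where $\theta=\frac12\ln\frac{1-\varepsilon}{\varepsilon}$ and $\sigma<\theta<R$. All norms below are maximum norms in the $z$-coordinates.

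In these coordinates, $g_v$ is 1-Lipschitz for every ordinary $v$. For NOT, it is $z\mapsto-z$. For the other gates, this holds because, in the original coordinates, $x\le\lambda y$ with $\lambda\ge1$ implies $g_v(x)\le\lambda g_v(y)$.

*Reduction to $k$ dimensions.* Let $\gamma=\delta/(2R)\in(0,1)$. For $t\in[-R,R]^k$, let $Z(t)$ be the assignment that equals $t$ on the special nodes and satisfies $z_v=(1-\gamma)g_v(z)$ at all ordinary nodes. It exists and is unique by Banach's theorem. The map $Z$ is 1-Lipschitz, because $d=\|Z(t)-Z(t')\|$ satisfies $d\le\max(\|t-t'\|,(1-\gamma)d)$. By Brouwer's theorem, there is a $t^*$ such that $z^*=Z(t^*)$ also satisfies $z^*_v=g_v(z^*)$ at all special nodes.

*The algorithm.* Take a rational grid in $[\eta,1]$ that contains both endpoints and has $O(1/\varepsilon^3)$ points, with gaps of at most $\eta\sigma$. In the $z$-coordinates, its gaps are at most $\sigma$. For each assignment $t$ of grid points to the special nodes, do the following.

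1. By iterating the contraction, compute an assignment $z$ that equals $t$ on the special nodes and satisfies $\|z-Z(t)\|\le\delta/4$. At each ordinary node, we then have
$$|z_v-g_v(z)|\le\delta/4+\gamma R+\delta/4=\delta.$$
2. Choose $\theta'\in\{\theta,\theta-\delta,\dots,\theta-n\delta\}$ such that no $|z_v|$ lies in $[\theta'-\delta,\theta')$. This is possible because these $n+1$ intervals are disjoint.
3. Whenever $\theta'\le|z_v|<\theta$, move $z_v$ to $\pm\theta$, keeping its sign. Call the result $\tilde z$, and output it if it is an $\varepsilon$-solution.

We store the $x$-coordinates as rationals. Step 1 takes $O(\gamma^{-1}\log(R/\delta))$ iterations, each of which may err by $\gamma\delta/8$. Steps 2 and 3 can be done exactly because $e^\delta$ is rational. This gives the claimed running time.

*Correctness.* We show that the grid assignment $t$ closest to $t^*$ succeeds. For this $t$,

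$$\|\tilde z-z^*\|\le\sigma+\delta/4+n\delta\le2\sigma.$$

So the actual values at $\tilde z$ and $z^*$ also differ by at most $2\sigma$.

- At an arithmetic gate, including subtraction, the error at $z^*$ is at most $\eta+\gamma R\le\eta+\sigma$. Passing to $\tilde z$ changes the output by at most $2\sigma$ and the exact result by at most $4\sigma$. The error is then at most $\eta+7\sigma<\varepsilon$.
- At a comparison gate, suppose that $a>b+\varepsilon$ at $\tilde z$. Then $a-b>\varepsilon-4\sigma\ge\varepsilon/2$ at $z^*$, so $t^*_v=R$. This is a grid point, and Step 3 does not move it. So the output has value 1. In the opposite case, it has value $\eta\le\varepsilon$.
- At a Boolean gate, suppose that a premise holds at $\tilde z$. Then it holds at $z$ with $\theta'$ in place of $\theta$. Hence $g_v(z)$ has the required sign and absolute value at least $\theta'$. It follows that $z_v$ has the same sign and $|z_v|\ge\theta'-\delta>0$. By the choice of $\theta'$, we get $|z_v|\ge\theta'$, and thus $|\tilde z_v|\ge\theta$, as required. □

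For constant $\varepsilon\le1/4$, this is polynomial time as long as $k=O(\log L)$. For larger constants $\varepsilon$, all circuits can be solved in polynomial time (Kanellopoulos and Melissourgos, 2026). Unless PPAD $=$ FP, Theorem 2 therefore has no analog for standard solutions, no matter which constant replaces 17.

## 5 Removing Negations from Hardness Results in Prior Work

Theorem 1 strengthens any reduction from Pure-Circuit whose gadgets for PURIFY, AND, and OR preserve order. We illustrate this with two results of Deligkas et al. (2024). We then show what remains hard when the last negation is removed as well.

### 5.1 Generalized Circuits with Fixed Thresholds

Call a comparison gate a *threshold gate* if its second input is the output of a constant gate. Such a gate preserves order in its first input. One might therefore hope that Theorem 4 need not count it. However, threshold gates supply the amplification that standard Boolean gates lack.

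**Corollary 1.** *For every constant $0<\varepsilon<1/10$, $\varepsilon$-GCircuit is PPAD-complete for circuits that consist of constant, threshold, AND, and OR gates and at most one NOT gate.*

*Proof.* We reduce from the instances of Theorem 1, keep the Boolean gates, and decode at precision $\varepsilon$. The outputs of a PURIFY gate with input $a$ are the comparisons of $a$ with the constants $0.3$ and $0.7$. The comparison with $\zeta$ decodes to $0$ if $a<\zeta-2\varepsilon$ and to $1$ if $a>\zeta+2\varepsilon$. For $\varepsilon<1/10$, the two intervals $[\zeta-2\varepsilon,\zeta+2\varepsilon]$ are disjoint and lie inside $(\varepsilon,1-\varepsilon)$. So one output is always pure, and pure inputs are copied. □

### 5.2 Polymatrix Games

In a *two-action polymatrix game*, each player chooses action 0 or 1. Her payoff is a sum of terms, each of which depends on her own action and that of one other player. We assume that total payoffs lie in $[0,1]$.

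Let $p_v$ be the probability that player $v$ chooses 1. Let $D_v(p)$ be her expected payoff from action 1 minus that from action 0. This is an affine function of the other players' probabilities. A profile $p$ is an *$\varepsilon$-well-supported Nash equilibrium* ($\varepsilon$-WSNE) if $D_v(p)>\varepsilon$ implies $p_v=1$ and $D_v(p)<-\varepsilon$ implies $p_v=0$.

We call $(u,v)$ a *negative edge* if $p_u$ has a negative coefficient in $D_v$. A game without negative edges is *supermodular*. In such a game, best responses starting from the all-zero profile reach a pure equilibrium, with each player switching at most once (Topkis, 1979). For general two-action polymatrix games, Deligkas et al. (2024) showed that finding an $\varepsilon$-WSNE is PPAD-complete for $\varepsilon<1/3$ and takes polynomial time for $\varepsilon\ge1/3$. One negative edge already gives the same threshold.

**Corollary 2.** *For every constant $0<\varepsilon<1/3$, finding an $\varepsilon$-WSNE of a two-action polymatrix game is PPAD-complete, even if there is at most one negative edge and each player's payoff depends on at most two other players.*

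*Proof.* We follow the approach of Deligkas et al. (2024). Given a closed pure circuit $P$, the game $G(P)$ has one player for each node. Player $v$ receives $(1+D_v)/2$ for action 1 and $(1-D_v)/2$ for action 0, with $D_v$ as in Table 2.

**Table 2** Payoff differences for a gate with inputs $a,b$ and outputs $v,w$.

| Gate | Payoff difference |
|---|---|
| AND | $D_v=(2p_a+2p_b-3)/3$ |
| OR | $D_v=(2p_a+2p_b-1)/3$ |
| PURIFY | $D_v=(4p_a-1)/3,\quad D_w=(4p_a-3)/3$ |
| NOT | $D_v=1-2p_a$ |

All payoffs lie in $[0,1]$. Decode the probabilities 0 and 1 as themselves and all others as $\bot$. Whenever the decoded inputs of a gate demand output 1, the payoff difference is at least $1/3$. Whenever they demand output 0, it is at most $-1/3$. At a PURIFY gate, we also have $D_v\ge1/3$ if $p_a\ge1/2$, and $D_w\le-1/3$ if $p_a\le1/2$. Hence every $\varepsilon$-WSNE decodes to a solution of $P$.

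Only NOT gates create negative edges, one each. The claim now follows from Theorem 1. □

### 5.3 Third Solutions Without Any Negation

A nonempty closed pure circuit without NOT gates has two *trivial* solutions, in which all nodes are 0 or all nodes are 1. Order-preserving systems are known to have a further fixed point between two stable ones (see Amann, 1976), and their unstable behavior can be arbitrarily complicated (Smale, 1976). The following is a computational counterpart to these facts.

**Theorem 5.** *Every nonempty closed pure circuit without NOT gates has a non-trivial solution. Finding one is PPAD-complete.*

*Proof.* *Hardness.* By Theorem 1, we may start from a closed pure circuit $P$ with at most one NOT gate. Add NOT gates with new output nodes until there are exactly two, $a'=\mathrm{NOT}(a)$ and $b'=\mathrm{NOT}(b)$. We build a closed circuit without NOT gates as follows.

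1. Attach a 3-splitter to a new node $q$. Let $y$, $r$, and $z$ be the OR, the majority, and the AND of its leaves.
2. For each node $u$ of $P$, create $\hat u=\mathrm{OR}(\mathrm{AND}(u,y),z)$. Let all gates of $P$ read $\hat u$ in place of $u$.
3. Replace the two NOT gates by a balance gadget with inputs $\hat a,\hat b,r$ and outputs $a',b',q$.

Consider a solution in which $q=c$ is pure. Then all nodes from Step 1 equal $c$, and so every $\hat u$ equals $c$. The AND, OR, and PURIFY gates of $P$ thus output $c$. All nodes of the balance gadget equal $c$, because it is acyclic and its inputs equal $c$. Finally, the nodes $\mathrm{AND}(u,y)$ equal $c$. The solution is trivial.

In a non-trivial solution, we therefore have $q=\bot$, and Lemma 1 gives $r=\bot$. At least two of the three leaves are pure, and no two pure leaves agree. Hence one leaf is 0 and one is 1, so that $y=1$ and $z=0$. It follows that $\hat u=u$ whenever $u$ is pure. The AND, OR, and PURIFY gates of $P$ are then satisfied, and by Lemma 1 so are its NOT gates.

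*Existence and membership.* We use a theorem of Etessami and Yannakakis (2010). If a map from $[0,1]^n$ to itself is given by an acyclic circuit over $+$, $-$, $\min$, $\max$, rational constants, and multiplication by such constants, then finding an exact fixed point is in PPAD.

Let $P$ now be any closed pure circuit with $n\ge1$ nodes and no NOT gates. Define $F_v(p)=[p_v+3D_v(p)]$ using Table 2. The fixed points of $F$ are the exact equilibria of $G(P)$. Write $|p|=\sum_vp_v$. By Table 2, $F(p)$ is the all-zero vector if $|p|\le1/5$ and the all-one vector if $|p|\ge n-1/5$.

Let $m(p)$ be the number $2|p|-|F(p)|$, truncated to $[1/5,\,n-1/5]$. Define $H(p)$ by starting with $s=F(p)$ and performing the updates

$$s_v\leftarrow\big[s_v+m(p)-|s|\big]\qquad\text{for }v=1,\dots,n\text{ in turn.}$$

Each update either makes $|s|$ equal to $m(p)$ or moves $s_v$ as far as possible in the required direction. So $|H(p)|=m(p)$, and $H(p)=F(p)$ if $|F(p)|=m(p)$. The map $H$ is computed by a polynomial-size circuit of the above kind.

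Let $p=H(p)$, so that $|p|=m(p)$. If $|p|=1/5$, then $m(p)=2/5$. If $|p|=n-1/5$, then $m(p)=n-2/5$. Both are impossible, so $1/5<|p|<n-1/5$ and the truncation is inactive. This gives $|F(p)|=|p|=m(p)$, and hence $F(p)=H(p)=p$. So $p$ is an equilibrium of $G(P)$ other than the two unanimous profiles, and it decodes to a non-trivial solution of $P$. □

**Corollary 3.** *For every constant $0<\varepsilon<1/3$, the following problem is PPAD-hard: given a supermodular two-action polymatrix game in which the all-zero and all-one profiles are strict equilibria, find an $\varepsilon$-WSNE other than these two.*

*Proof.* For $P$ as in Theorem 5, the game $G(P)$ has the stated form by Table 2. We have just seen that it has a third equilibrium. Any $\varepsilon$-WSNE other than the unanimous profiles decodes to a non-trivial solution of $P$. □

## 6 Conclusion

We have asked how many order-reversing gates make generalized circuits hard at constant precision. With strong Boolean gates and $\varepsilon<1/8$, a single NOT gate is enough. With standard Boolean gates, more than logarithmically many subtraction and comparison gates are needed, unless PPAD $=$ FP. Our proofs trace this difference to amplification. One negation can be shared by the entire circuit, provided that there are many amplifying gates. Strong AND and OR gates amplify, while standard ones need not.

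Our results suggest two directions for future work. The first concerns the remaining constants. The threshold for the circuits in Corollary 1 lies between $1/10$ and $1/6$, and we have not determined it. We also have not determined whether the threshold $1/8$ in Theorem 3 changes when a bounded number of subtraction or comparison gates is allowed.

The second concerns other equilibrium problems. Theorem 1 lets a reduction use its negation gadget only once. It may therefore yield hardness for models with strategic complements as soon as a single agent, contract, or link departs from that structure.

## References

Amann, H. 1976. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Review* 18(4).

Berkowitz, S. J. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Chen, X., X. Deng, and S.-H. Teng. 2009. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56(3).

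Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou. 2009. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39(1).

Deligkas, A., J. Fearnley, A. Hollender, and T. Melissourgos. 2024. Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM* 71(5). arXiv:2209.15149.

Etessami, K., and M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6).

Filos-Ratsikas, A., Y. Giannakopoulos, A. Hollender, P. Lazos, and D. Poças. 2023. On the complexity of equilibrium computation in first-price auctions. *SIAM Journal on Computing* 52(1).

Huffman, D. A. 1971. Combinational circuits with feedback. In *Recent Developments in Switching Theory*. Academic Press.

Kanellopoulos, P., and T. Melissourgos. 2026. Tight inapproximability for generalized circuits. arXiv:2610.26772.

Lemmens, B., and R. Nussbaum. 2012. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press.

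Markov, A. A. 1958. On the inversion complexity of a system of functions. *Journal of the ACM* 5(4).

Rubinstein, A. 2018. Inapproximability of Nash equilibrium. *SIAM Journal on Computing* 47(3).

Schuldenzucker, S., and S. Seuken. 2019. Monotonic and non-monotonic solution concepts for generalized circuits. arXiv:1907.12854.

Smale, S. 1976. On the differential equations of species in competition. *Journal of Mathematical Biology* 3.

Topkis, D. M. 1979. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM Journal on Control and Optimization* 17(6).
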